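# The aperture of a circular cone and the penalty threshold of the augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how far the penalty parameter $\tau$ of the augmented Lagrangian method (ALM) must exceed the threshold $\tau_*$ at which the augmented Lagrangian becomes locally exact. For equality constraints the classical answer is $\tau>2\tau_*$. We consider a program with a single circular conic constraint of half-aperture $\theta$, at a KKT point where the constraint value and the multiplier vanish and the second-order sufficient condition holds. There, ALM with exactly solved subproblems converges locally whenever $\tau>\max\{1,2\cos^2\theta\}\,\tau_*$, and this factor is optimal for every $\theta$. Under constraint nondegeneracy we also find the exact worst-case linear rate. The same factor governs boundedness of the multipliers, from arbitrary starting points, for nonconvex quadratic programs with one circular conic constraint, a Slater point and positive curvature along recession directions. The optimal local factor is $2$ if an equality constraint or a nonzero multiplier is present, and it tends to $2$ as the number of cones at their vertices grows.

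**KEYWORDS** Circular cone; augmented Lagrangian method; penalty threshold; local convergence

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 65K05; 90C26; 90C30

## 1. Introduction

This paper concerns the nonlinear circular conic program

$$
(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad G^j(x)\in\mathcal L_{\theta_j},\ \ j=1,\dots,J,
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $G^j:\mathbb R^n\to\mathbb R^{n_j}$, $n_j\ge2$, are twice continuously differentiable. Here

$$
\mathcal L_\theta:=\{(p_1,p_2):\|p_2\|\le p_1\tan\theta\},\qquad 0<\theta<\pi/2,
$$

is the circular cone of half-aperture $\theta$. It is self-dual only for $\theta=\pi/4$, when it is the second-order cone. The matrix $S_\theta:=\operatorname{diag}(\tan\theta,I)$ maps $\mathcal L_\theta$ onto $\mathcal L_{\pi/4}$ [1], but it does not preserve the Euclidean projections on which the augmented Lagrangian method (ALM) [2,3] is built. The behaviour of ALM may therefore depend on the angle.

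The available local theory does not reveal such a dependence. Lu, Ma, Xue and Chen [4] obtained a linear rate of order $1/\tau$ for (P) under constraint nondegeneracy and the strong second-order sufficient condition, as had been done for second-order cone and semidefinite programs [5,6]. The ordinary second-order sufficient condition is enough for nonlinear programs [7]. It is also enough for second-order cone programs with a unique multiplier [8], and for a large class of composite programs with a calm multiplier mapping [9]. All these results take $\tau$ sufficiently large. Rockafellar [10] works under strong variational sufficiency with a shortened multiplier step.

An exact threshold is known for regular equality constraints. Let $\tau_*$ be the value above which the solution is a local minimizer of the augmented Lagrangian. Bertsekas [11, Section 2.2] showed that local convergence needs $\tau>2\tau_*$, and he computed the rate. The factor $2$ also appears for the proximal point algorithm under hypomonotonicity and weak Minty conditions [12–14].

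We ask whether this factor depends on the aperture. We have not found the question in the literature. The answer involves the number

$$
c(\theta):=\max\{1,\,2\cos^2\theta\}.
$$

Our results, for a fixed penalty parameter and exactly solved subproblems, are the following.

(a) Suppose that (P) has one conic constraint and no equalities, that the constraint value and the multiplier vanish, and that the second-order sufficient condition holds. Then ALM converges locally for $\tau>c(\theta)\tau_*$, without any constraint qualification (Theorem 4.2). The factor is optimal (Theorem 4.4). Thus exactness alone gives convergence when $\theta\ge\pi/4$, and it need not when $\theta<\pi/4$.

(b) Under the second-order sufficient condition and constraint nondegeneracy, we extend the rate of [11], as an upper bound, to (P) without strict complementarity. In the situation of (a), we find the exact worst-case rate as a function of $\theta$ (Theorems 4.3 and 4.4).

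(c) The restrictions in (a) cannot simply be dropped. The optimal factor is $2$ whenever an equality or a nonzero multiplier is present. It is at least $2-2/m$ for $2m\ge6$ cones at their vertices with zero multipliers, even if they are all self-dual (Theorem 4.4).

(d) The number $c(\theta)$ also matters for problems with no degeneracy. Consider a quadratic program with one circular conic constraint, a Slater point and positive curvature along recession directions. Its multipliers stay bounded from every starting point once $\tau$ exceeds $c(\theta)$ times the threshold for coercivity of the subproblems. This factor is also optimal (Theorem 5.1).

Section 2 proves the geometric lemma behind these results and describes the method. Section 3 studies the threshold $\tau_*$. Sections 4 and 5 contain the local and the global analysis, and Section 6 concludes.

### 1.1. Notations

Put $g:=(-h,G^1,\dots,G^J):\mathbb R^n\to\mathbb R^N$ and $\mathcal K:=\{0_l\}\times\prod_j\mathcal L_{\theta_j}$, with dual cone $\mathcal K^*$. The block of $y\in\mathbb R^N$ that belongs to the $j$th circular cone is $y^{(j)}$. The Lagrangian is $\mathfrak L(x,y):=f(x)-\langle y,g(x)\rangle$. A KKT point $(x_*,y_*)$ satisfies

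$$
\nabla_x\mathfrak L(x_*,y_*)=0,\qquad g(x_*)\in\mathcal K,\qquad y_*\in\mathcal K^*,\qquad \langle y_*,g(x_*)\rangle=0,
$$

and $\Lambda(x_*)$ is the set of all such $y_*$. The augmented Lagrangian is

$$
\begin{aligned}
\mathfrak L_\tau(x,y)&:=f(x)+\frac1{2\tau}\big(\|\Pi_{\mathcal K^*}(y-\tau g(x))\|^2-\|y\|^2\big)\\
&=\min_{s\in\mathcal K}\Big\{\mathfrak L(x,y)+\langle y,s\rangle+\frac\tau2\|g(x)-s\|^2\Big\}.
\end{aligned}\tag{1}
$$

We write $\Pi$ for a metric projection, $\mathcal T$ for a tangent cone, $\mathcal J$ for a Jacobian and $\mathbb B_\epsilon(x)$ for a closed ball. Also $[t]_+:=\max\{t,0\}$.

## 2. Preliminaries

### 2.1. Geometry of circular cones

We use the following facts from [1,15], which are also collected in [4]. The dual cone is $\mathcal L_\theta^*=\{p:\|p_2\|\le p_1\cot\theta\}$. Let $\mathcal H_\theta:=\operatorname{diag}(\tan^2\theta,-I)$. If $s\in\mathcal L_\theta\setminus\{0\}$, $y\in\mathcal L_\theta^*$ and $\langle s,y\rangle=0$, then $y=\sigma\mathcal H_\theta s$ with $\sigma\ge0$, and $\sigma=0$ if $s$ is interior. At a nonzero boundary point $s_*$, the tangent cone is $\{w:\langle\mathcal H_\theta s_*,w\rangle\ge0\}$.

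For such $s_*$ and any $s\in\mathcal L_\theta$, expanding $s^T\mathcal H_\theta s\ge0$ gives

$$
2\langle\mathcal H_\theta s_*,s\rangle\ge-(s-s_*)^T\mathcal H_\theta(s-s_*),\quad\text{with equality if }s\in\operatorname{bd}\mathcal L_\theta.\tag{2}
$$

The projection formula of [1] yields

$$
D_\theta(p):=\operatorname{dist}\big(p,\mathcal L_\theta\cup(-\mathcal L_\theta)\big)=\big[\cos\theta\,\|p_2\|-\sin\theta\,|p_1|\big]_+,\tag{3}
$$

and $D_\theta(p)=\operatorname{dist}(p,\mathcal L_\theta)$ when $p_1\ge0$. In particular,

$$
D_\theta(p)\le\cos\theta\,\|p\|,\qquad D_\theta(s+p)\le\operatorname{dist}(p,\mathcal L_\theta)\quad(s\in\mathcal L_\theta).\tag{4}
$$

The next lemma is the source of the constant $c(\theta)$.

**Lemma 2.1 (Aperture inequality):** *Let $0\le r<1/c(\theta)$. Let $y,z\in\mathcal L_\theta^*$ and $s\in\mathcal L_\theta$ satisfy $\langle s,z\rangle=0$ and*

$$
\langle z,z-y\rangle\le r\,D_\theta(s+y-z)^2.\tag{5}
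$$

*Then $D_\theta(s+y-z)\le\cos\theta\,\|y-z\|$, and $\|z\|\le\|y\|$.*

**Proof:** If $s=0$, the first assertion follows from (4). If $y_1\ge z_1$, it follows from

$$
D_\theta(s+y-z)\le\operatorname{dist}(y-z,\mathcal L_\theta)=D_\theta(y-z)\le\cos\theta\,\|y-z\|.
$$

We show that the remaining case, $s\ne0$ and $y_1<z_1$, cannot occur. In that case $z$ is a nonzero boundary point of $\mathcal L_\theta^*$. After scaling,

$$
z=(\sin\theta,\cos\theta\,e),\qquad y=a\bar y,\qquad \bar y=(\sin\theta,\cos\theta\,b),
$$

with $\|e\|=1$, $\|b\|\le1$ and $0\le a<1$. Consider the convex function

$$
\phi(p):=r\operatorname{dist}(p-z,\mathcal L_\theta)^2-\langle z,z-p\rangle .
$$

We have $\phi(0)\le r-1<0$. By (3) and $\|b-e\|^2\le2(1-e^Tb)$,

$$
\phi(\bar y)=r\cos^4\theta\,\|b-e\|^2-\cos^2\theta\,(1-e^Tb)\le\cos^2\theta\,(1-e^Tb)(2r\cos^2\theta-1)\le0.
$$

Hence $\phi(y)<0$, whereas (4) and (5) give $\phi(y)\ge0$. This proves the first assertion.

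Finally, (5) now implies

$$
\|z\|^2-\|y\|^2+\|z-y\|^2=2\langle z,z-y\rangle\le2r\cos^2\theta\,\|z-y\|^2\le\|z-y\|^2. \qquad ■
$$

### 2.2. The method and the second-order conditions

Near a KKT point $(x_*,y_*)$, ALM starts from $y^0\in\mathcal K^*$ and computes

$$
x^{k+1}\in\operatorname*{argmin}_{x\in\mathbb B_\epsilon(x_*)}\mathfrak L_\tau(x,y^k),\qquad y^{k+1}=\Pi_{\mathcal K^*}\big(y^k-\tau g(x^{k+1})\big).\tag{6}
$$

**Definition 2.2 (Local convergence):** ALM with parameter $\tau$ is *locally convergent* at $(x_*,y_*)$ if two conditions hold. First, $x_*$ is a local minimizer of $\mathfrak L_\tau(\cdot,y_*)$. Second, for each sufficiently small $\epsilon>0$ there is $\delta>0$ such that, for every sequence (6) with $\|y^0-y_*\|\le\delta$, the points $x^k$ are interior to $\mathbb B_\epsilon(x_*)$, $x^k\to x_*$, and $y^k$ converges to an element of $\Lambda(x_*)$.

We call $(x,y,y^+)$ a *step* if $y\in\mathcal K^*$, $\nabla_x\mathfrak L_\tau(x,y)=0$ and $y^+=\Pi_{\mathcal K^*}(y-\tau g(x))$. Put $s:=\Pi_{\mathcal K}(g(x)-y/\tau)$ and $u:=(y-y^+)/\tau$. By the Moreau decomposition, a step is characterized by

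$$
\nabla f(x)=\mathcal Jg(x)^Ty^+,\quad g(x)=s+u,\quad s\in\mathcal K,\quad y^+\in\mathcal K^*,\quad\langle s,y^+\rangle=0.\tag{7}
$$

Fix the following data at $(x_*,y_*)$:

$$
s_*:=g(x_*),\quad A:=\mathcal Jg(x_*),\quad Q:=\nabla^2_{xx}\mathfrak L(x_*,y_*),\quad \mathcal C:=\mathcal T_{\mathcal K}(s_*)\cap y_*^\perp .
$$

Let $\mathcal M\subset\mathcal C$ be the lineality space of $\mathcal T_{\mathcal K}(s_*)$. Note that $(y^+,s)\to(y_*,s_*)$ as $(x,y)\to(x_*,y_*)$.

Let $\mathcal B$ be the set of $j$ for which $s_*^{(j)}$ and $y_*^{(j)}$ are both nonzero. For $j\in\mathcal B$, write $y_*^{(j)}=\sigma_j\mathcal H_js_*^{(j)}$, where $\mathcal H_j:=\mathcal H_{\theta_j}$. Define

$$
\Sigma(w,w'):=-\sum_{j\in\mathcal B}\sigma_j\langle\mathcal H_jw^{(j)},w'^{(j)}\rangle,\qquad q(d,w):=d^TQd+\Sigma(w,w).
$$

The second-order sufficient condition and the constraint nondegeneracy condition read:

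**(SOSC)** $q(d,Ad)>0$ for all $d\neq0$ with $Ad\in\mathcal C$.

**(CNC)** $A\mathbb R^n+\mathcal M=\mathbb R^N$.

The strong condition used in [4] requires positivity on the affine hull of $\{d:Ad\in\mathcal C\}$, so it implies (SOSC). Condition (CNC) implies $\Lambda(x_*)=\{y_*\}$.

## 3. Properties of augmented Lagrangian function

Assume (SOSC) throughout this section, and define the *exactness threshold*

$$
\tau_*:=\min\big\{t\ge0:\ q(d,w)+t\|Ad-w\|^2\ge0\ \text{ for all }(d,w)\in\mathbb R^n\times\mathcal C\big\}.\tag{8}
$$

It is finite. Otherwise there would be unit vectors $(d_k,w_k)$ with $q(d_k,w_k)+k\|Ad_k-w_k\|^2<0$, and a limit point would violate (SOSC). For $t>\tau_*$, the form in (8) is positive at every nonzero $(d,w)\in\mathbb R^n\times\mathcal C$. This follows from (8) if $w\ne Ad$, and from (SOSC) if $w=Ad$.

For $\hat y\in\Lambda(x_*)$ and $s\in\mathcal K$, put

$$
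\psi_{\hat y}(s):=\langle\hat y,s\rangle+\sum_{j\in\mathcal B}\langle\hat y^{(j)},s^{(j)}\rangle .
$$

Write $\hat y^{(j)}=\hat\sigma_j\mathcal H_js_*^{(j)}$ for $j\in\mathcal B$, and let $w:=s-s_*$. All blockwise products of $\hat y$ and $s$ are nonnegative, so (2) gives

$$
0\le\langle\hat y,w\rangle\le\psi_{\hat y}(s)\le2\langle\hat y,s\rangle,\qquad \psi_{\hat y}(s)\ge-\sum_{j\in\mathcal B}\hat\sigma_j\langle\mathcal H_jw^{(j)},w^{(j)}\rangle.\tag{9}
$$

**Lemma 3.1 (Uniform second-order estimate):** *Let $t>\tau_*$. There is $\eta>0$ such that*

$$
d^TQd+\psi_{\hat y}(s)+t\|g(x_*+d)-s\|^2\ge\eta\big(\|d\|^2+\|s-s_*\|^2\big)
$$

*for all $(d,s,\hat y)\in\mathbb R^n\times\mathcal K\times\Lambda(x_*)$ close to $(0,s_*,y_*)$.*

**Proof:** Otherwise there are $(d_k,s_k,\hat y_k)\to(0,s_*,y_*)$ at which the left side is less than $\rho_k^2/k$, where $\rho_k:=\|(d_k,s_k-s_*)\|>0$. We may assume that $(d_k,s_k-s_*)/\rho_k\to(d,w)\neq0$. Then $w\in\mathcal T_{\mathcal K}(s_*)$.

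Since $\psi_{\hat y_k}(s_k)=O(\rho_k^2)$, the first part of (9) gives $\langle y_*,w\rangle=0$. Thus $w\in\mathcal C$. The second part of (9) gives $q(d,w)+t\|Ad-w\|^2\le0$, a contradiction. ■

The next result justifies the name of $\tau_*$. For second-order cones and large $\tau$, part (a) is in [8].

**Proposition 3.2 (Exactness):**

(a) *If $\tau>\tau_*$, then $\mathfrak L_\tau(\cdot,y_*)$ has a local minimum with quadratic growth at $x_*$. Moreover, for each small $\epsilon>0$ and all $y$ close enough to $y_*$, every minimizer of $\mathfrak L_\tau(\cdot,y)$ over $\mathbb B_\epsilon(x_*)$ is interior.*

(b) *If $0<\tau<\tau_*$, then $x_*$ is not a local minimizer of $\mathfrak L_\tau(\cdot,y_*)$.*

**Proof:** We have $\mathfrak L_\tau(x_*,y_*)=f(x_*)$ and $\mathfrak L(x_*+d,y_*)=f(x_*)+\frac12d^TQd+o(\|d\|^2)$.

(a) The minimizing $s$ in (1) tends to $s_*$ as $d\to0$, and $\langle y_*,s\rangle\ge\frac12\psi_{y_*}(s)$. Lemma 3.1 with $t=\tau$ gives the quadratic growth. The last assertion follows from the continuity of $\mathfrak L_\tau$.

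(b) Choose $(d,w)\in\mathbb R^n\times\mathcal C$ with $q(d,w)+\tau\|Ad-w\|^2<0$. We construct a curve $s(\alpha)=s_*+\alpha w+o(\alpha)$ in $\mathcal K$, for $\alpha\downarrow0$. For $j\in\mathcal B$, the vector $w^{(j)}$ is tangent to the smooth part of $\operatorname{bd}\mathcal L_{\theta_j}$, and we take $s^{(j)}(\alpha)$ in this boundary. For the other blocks we project $s_*+\alpha w$ onto the cone. Those blocks contribute nothing to $\langle y_*,s(\alpha)\rangle$, so (2) gives

$$
\langle y_*,s(\alpha)\rangle=\tfrac12\alpha^2\Sigma(w,w)+o(\alpha^2).
$$

By (1), $\mathfrak L_\tau(x_*+\alpha d,y_*)<f(x_*)$ for small $\alpha>0$. ■

The following lemma is a local version of the weak Minty argument that produces the factor $2$ for proximal point methods; see [14].

**Lemma 3.3 (Fejér inequality):** *Let $\tau>2\tau_*$. There is $\gamma>0$ such that*

$$
\|y^+-\hat y\|^2+\gamma\big(\|x-x_*\|^2+\|y^+-y\|^2\big)\le\|y-\hat y\|^2\tag{10}
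$$

*for all steps $(x,y,y^+)$ and all $\hat y\in\Lambda(x_*)$ with $(x,y,\hat y)$ close to $(x_*,y_*,y_*)$.*

**Proof:** Put $d:=x-x_*$ and $w:=s-s_*$. All $o$-terms refer to $(x,y,\hat y)\to(x_*,y_*,y_*)$. By (7), $\nabla_x\mathfrak L(x,\hat y)=\mathcal Jg(x)^T(y^+-\hat y)$. We multiply by $d$ and use $\mathcal Jg(x)d=u+w+O(\|d\|^2)$ to get

$$
d^TQd+o(\|d\|^2)=\langle y^+-\hat y,u+w\rangle.\tag{11}
$$

For $j\in\mathcal B$, the point $s^{(j)}$ lies on the boundary and $y^{+(j)}=\sigma_j^+\mathcal H_js^{(j)}$ with $\sigma_j^+\to\sigma_j$. By the equality case of (2),

$$
\langle y^{+(j)},s_*^{(j)}\rangle-\langle\hat y^{(j)},s^{(j)}\rangle=\tfrac12(\hat\sigma_j-\sigma_j^+)\langle\mathcal H_jw^{(j)},w^{(j)}\rangle=o(\|w\|^2).
$$

The other blocks of $\langle y^+,s_*\rangle$ are nonnegative. Therefore, for any value of $\tau$,

$$
-\langle y^+-\hat y,w\rangle=\langle\hat y,s\rangle+\langle y^+,s_*\rangle\ge\psi_{\hat y}(s)+o(\|w\|^2).\tag{12}
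$$

Choose $t\in(\tau_*,\tau/2)$. Then (11), (12) and Lemma 3.1 give

$$
\langle y^+-\hat y,u\rangle\ge\tfrac\eta2\|d\|^2-t\|u\|^2 .
$$

Since $2\tau\langle y^+-\hat y,u\rangle=\|y-\hat y\|^2-\|y^+-\hat y\|^2-\|y-y^+\|^2$, we obtain (10) with $\gamma=\min\{\tau\eta,1-2t/\tau\}$. ■

## 4. Local convergence analysis

### 4.1. The penalty threshold

We first record the baseline that the aperture will improve.

**Proposition 4.1 (The factor two):** *Under (SOSC), ALM is locally convergent for every $\tau>2\tau_*$.*

**Proof:** Use Proposition 3.2(a) and (10) with $\hat y=y_*$. By induction, all iterations are steps and $\|y^k-y_*\|\le\delta$. Summing (10) gives $x^k\to x_*$ and $y^{k+1}-y^k\to0$. By (7), every cluster point $\hat y$ of $y^k$ belongs to $\Lambda(x_*)$. By (10), $\|y^k-\hat y\|$ is nonincreasing, so $y^k\to\hat y$. ■

Now consider the *vertex case*

$$
(\mathrm V)\qquad l=0,\qquad J=1,\qquad g(x_*)=0,\qquad y_*=0,
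$$

and write $\theta=\theta_1$. Here $\mathcal C=\mathcal L_\theta$ and $\Sigma=0$. Applying (8) to both $d$ and $-d$ shows that

$$
\tau_*=\min\{t\ge0:\ d^TQd+tD_\theta(Ad)^2\ge0\text{ for all }d\}.\tag{13}
$$

For each $t>\tau_*$ there is therefore $\eta>0$ with

$$
d^TQd+tD_\theta(Ad)^2\ge\eta\|d\|^2\quad\text{for all }d.\tag{14}
$$

**Theorem 4.2 (Threshold at the vertex):** *Assume (V) and (SOSC). Then ALM is locally convergent for every $\tau>c(\theta)\tau_*$. In particular, if $\theta\ge\pi/4$, it is locally convergent for $\tau>\tau_*$ and is not for $0<\tau<\tau_*$.*

**Proof:** Choose $t\in(\tau_*,\tau/c(\theta))$ and put $r:=t/\tau$. Consider a step with $(x,y)$ near $(x_*,0)$, and let $d:=x-x_*$. Since $\nabla f(x_*)=0$ and $\langle y^+,s\rangle=0$, multiplying the first equation of (7) by $d$ gives

$$
d^TQd+o(\|d\|^2)=\langle y^+,u\rangle .
$$

Also $D_\theta(Ad)^2=D_\theta(s+u)^2+o(\|d\|^2)$. Hence (14) yields

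$$
\langle y^+,y^+-y\rangle+\frac{\tau\eta}2\|d\|^2\le r\,D_\theta(\tau s+y-y^+)^2 .
$$

By Lemma 2.1, the right side is at most $r\cos^2\theta\,\|y-y^+\|^2$. Therefore

$$
\|y^+\|^2+(1-2r\cos^2\theta)\|y^+-y\|^2+\tau\eta\|x-x_*\|^2\le\|y\|^2.\tag{15}
$$

As in Proposition 4.1, all iterations are steps, $\|y^k\|$ is nonincreasing, $x^k\to x_*$, and every cluster point $\hat y$ of $y^k$ is a multiplier. If $\hat y=0$, then $y^k\to0$.

Suppose that $\hat y\ne0$. Then $A^T\hat y=0$. We claim that

$$
D_\theta(Ad)\le\cos\theta\,\|Ad-w\|\quad\text{for all }d\in\mathbb R^n,\ w\in\mathcal L_\theta\cap\hat y^\perp.\tag{16}
$$

For $w=0$ this is (4). If $w\ne0$, then $w$ and $\hat y$ are orthogonal boundary vectors, and their span contains the axis of the cone. As $Ad\perp\hat y$, we can write $Ad=\alpha w+v$ with $v$ orthogonal to $w$ and $\hat y$. Then $v_1=0$, and (3) gives $D_\theta(Ad)\le\cos\theta\,\|v\|\le\cos\theta\,\|Ad-w\|$.

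For small $\delta$, the matrix $\hat Q:=\nabla^2_{xx}\mathfrak L(x_*,\hat y)$ satisfies $\|\hat Q-Q\|<\eta$. By (14) and (16),

$$
d^T\hat Qd+t\cos^2\theta\,\|Ad-w\|^2>0\qquad(d\ne0,\ w\in\mathcal L_\theta\cap\hat y^\perp).
$$

Thus (SOSC) holds at $(x_*,\hat y)$, with exactness threshold at most $t\cos^2\theta<\tau/2$. Lemma 3.3 at $(x_*,\hat y)$ shows that $\|y^k-\hat y\|$ is eventually nonincreasing. Hence $y^k\to\hat y$.

The negative assertion is Proposition 3.2(b). ■

**Remark 4.1:** By (3), $D_{\pi/4}(S_\theta p)=D_\theta(p)/(\sqrt2\cos\theta)$. Hence $2\cos^2\theta\,\tau_*$ is the exactness threshold of the second-order cone reformulation $S_\theta G^1(x)\in\mathcal L_{\pi/4}$. Theorem 4.2 therefore says that ALM for the circular formulation converges once $\tau$ exceeds the exactness thresholds of *both* formulations.

**Remark 4.2:** Under (V), the two assumptions of [4] force $Q\succ0$, so that $\tau_*=0$. The dependence of the threshold on $\theta$ appears only after the strong second-order condition is relaxed to (SOSC).

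### 4.2. The rate of convergence

Under (CNC), let $\lambda_*$ be the infimum of all $\lambda\ge0$ with the following property: for each $v\in\mathbb R^N$ there is $(d,w)\in\mathbb R^n\times\mathcal M$ such that

$$
Ad-w=v,\qquad q(d,w)\le\lambda\|v\|^2.\tag{17}
$$

It is finite, because $(d,w)\mapsto Ad-w$ has a linear right inverse. For $\tau>\tau_*$, set

$$
\mu_\tau:=\frac{\lambda_*}{\tau+\lambda_*},\qquad\nu_\tau:=\frac{\tau_*}{\tau-\tau_*}.
$$

**Theorem 4.3 (Linear rate):** *Assume (SOSC) and (CNC), and let $\epsilon,\delta$ be sufficiently small. For a sequence (6) with $\|y^0-y_*\|\le\delta$ and $y^k\ne y_*$ for all $k$, put*

$$
R:=\limsup_{k\to\infty}\frac{\|y^{k+1}-y_*\|}{\|y^k-y_*\|}.
$$

(a) *If $\tau>2\tau_*$, then $R\le\max\{\mu_\tau,\nu_\tau\}<1$.*

(b) *If (V) holds and $\tau>c(\theta)\tau_*$, then $R\le\max\{\mu_\tau,\ \nu_\tau\cos2\theta\}<1$.*

*In both cases $\|x^{k+1}-x_*\|=O(\|y^k-y_*\|)$.*

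With equality constraints only, $-\tau_*$ and $\lambda_*$ are the extreme eigenvalues, truncated at zero, of the Hessian of the primal function. Part (a) is then the rate in [11, Section 2.2].

**Proof:** The sequence converges to $(x_*,y_*)$ by Proposition 4.1 or Theorem 4.2. The last assertion follows from (10) or (15).

*The limiting step.* Let $\rho_k:=\|y^k-y_*\|$, and let $s^{k+1}$ be the vector $s$ in (7). Along a subsequence that realizes $R$,

$$
\rho_k^{-1}\big(x^{k+1}-x_*,\ s^{k+1}-s_*,\ y^k-y_*,\ y^{k+1}-y_*\big)\to(d,w,z,z^+),
$$

where $\|z\|=1$ and $\|z^+\|=R$. With $u:=(z-z^+)/\tau$, (7) gives $Qd=A^Tz^+$ and $Ad=w+u$. From (9) and (12) we get

$$
w\in\mathcal C,\qquad\langle z^+,w\rangle+\Sigma(w,w)\le0.\tag{18}
$$

We also have

$$
\langle z^+,w'\rangle+\Sigma(w,w')=0\quad\text{for all }w'\in\mathcal M.\tag{19}
$$

To see this, consider each block. The vector $w'$ vanishes on the equality block and wherever $s_*^{(j)}=0$. Where $s_*^{(j)}$ is interior, the multipliers vanish for large $k$. Where $s_*^{(j)}$ is a nonzero boundary point, we have $w'^{(j)}\perp\mathcal H_js_*^{(j)}$. There $y^{k+1,(j)}=\sigma_j^{k+1}\mathcal H_js^{k+1,(j)}$ with $\sigma_j^{k+1}\to\sigma_j$, where $\sigma_j:=0$ for $j\notin\mathcal B$. Hence

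$$
\langle y^{k+1,(j)}-y_*^{(j)},w'^{(j)}\rangle=\sigma_j^{k+1}\langle\mathcal H_j(s^{k+1,(j)}-s_*^{(j)}),w'^{(j)}\rangle .
$$

Dividing by $\rho_k$, passing to the limit and summing over the blocks gives (19).

*The estimate.* The stated bounds are less than $1$ by the assumptions on $\tau$. Take any $\mu<1$ that exceeds the relevant bound, and put

$$
\lambda:=\frac{\tau\mu}{1-\mu}>\lambda_*,\qquad\tilde z:=z^+/\mu .
$$

Given $\zeta\in\mathbb R^N$, choose $(d',w')$ as in (17) for $v:=\zeta-z^+/\lambda$. Then $u+v=(z-\tilde z)/\tau+\zeta$. By (18) and (19),

$$
q(d+d',w+w')\le\langle z^+,u\rangle+2\langle z^+,v\rangle+\lambda\|v\|^2=\frac\mu\tau\langle\tilde z,z-\tilde z\rangle+\lambda\|\zeta\|^2 .
$$

In case (a), put $E:=\{0\}$ and $p:=z-\tilde z$. In case (b), put $E:=\mathcal L_\theta\cup(-\mathcal L_\theta)$ and $p:=\tau w+z-\tilde z$. By (8) or (13), respectively,

$$
q(d+d',w+w')\ge-\tau_*\operatorname{dist}(p/\tau+\zeta,E)^2 .
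$$

Let $\zeta$ be $\tau_*/(\lambda+\tau_*)$ times the vector from $p/\tau$ to a nearest point of $E$. The last two inequalities then give

$$
\langle\tilde z,\tilde z-z\rangle\le r\operatorname{dist}(p,E)^2,\qquad r:=\frac{\tau_*(\tau+\lambda)}{\tau(\lambda+\tau_*)}=\frac{\nu_\tau}{\mu+\nu_\tau}.
$$

In case (a) we have $r<1/2$, so $\|\tilde z\|\le\|z\|$. In case (b), $\mu>0$ and $\mu>\nu_\tau\cos2\theta$ give $r<1/c(\theta)$. Moreover $z,\tilde z\in\mathcal L_\theta^*$, $w\in\mathcal L_\theta$ and $\langle w,\tilde z\rangle=0$. So Lemma 2.1 gives $\|\tilde z\|\le\|z\|$. In both cases $R\le\mu$, and we let $\mu$ decrease to the bound. ■

### 4.3. Optimality of the constants

Fix $\mathcal K$ and a pair $s_*\in\mathcal K$, $y_*\in\mathcal K^*$ with $\langle s_*,y_*\rangle=0$. Call $c>0$ *admissible* if ALM is locally convergent for all $\tau>c\,\tau_*$, for every problem (P) with this cone and every KKT point $(x_*,y_*)$ with $g(x_*)=s_*$ that satisfies (SOSC). Let $\mathfrak c$ be the infimum of the admissible numbers.

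**Theorem 4.4 (Optimal factors):**

(a) *In case (V), $\mathfrak c=c(\theta)$. Moreover, the bound in Theorem 4.3(b) is attained for all prescribed $\theta$, $\lambda_*>0$, $\tau_*>0$ and $\tau>c(\theta)\tau_*$.*

(b) *If $l\ge1$ or $y_*\ne0$, then $\mathfrak c=2$.*

(c) *If $l=0$, $s_*=y_*=0$ and $m:=\lfloor J/2\rfloor\ge3$, then $2-2/m\le\mathfrak c\le2$, whatever the apertures.*

*The lower bounds are realized by quadratic programs that satisfy (CNC).*

This settles every problem with one conic constraint and no equalities. Indeed, in the only case not listed, $y_*=0\neq s_*$, the cone $\mathcal C$ contains a half-space. Then (SOSC) gives $Q\succ0$ and $\tau_*=0$.

**Proof:** The upper bounds are Proposition 4.1 and Theorem 4.2.

**(a)** Given $a,t_0>0$, define $b>0$ by $\cos^2\theta/b=1/t_0+\sin^2\theta/a$. Take

$$
g(x)=x,\qquad f(x)=\tfrac12\big(ax_1^2-b\|x_2\|^2\big),\qquad x_*=0 .
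$$

Since $a>b\tan^2\theta$, (SOSC) holds. Clearly $\lambda_*=a$. By (3) and the Cauchy–Schwarz inequality,

$$
\cos^2\theta\,\|d_2\|^2\le\big(D_\theta(d)+\sin\theta\,|d_1|\big)^2\le\big(t_0D_\theta(d)^2+ad_1^2\big)\cos^2\theta/b .
$$

Equality holds at $d=(\sin\theta/a,\ \cos\theta\,e/b)$ with $\|e\|=1$. Thus $\tau_*=t_0$, and Proposition 3.2(b) gives $\mathfrak c\ge1$.

Let $\tau>\tau_*$, so that $\tau>b$. Consider a step with $y\ne0$. By (7), $y^+=Qx$ and $x=s+(y-y^+)/\tau$. We cannot have $y^+=0$, since then $y=-\tau s\in\mathcal L_\theta^*\cap(-\mathcal L_\theta)=\{0\}$. Two possibilities remain.

(i) $s=0$. Then $y^+=(\mu_\tau y_1,-\mu'y_2)$, where $\mu':=b/(\tau-b)$ satisfies $\cos^2\theta/\mu'=1/\nu_\tau+\sin^2\theta/\mu_\tau$.

(ii) $s\neq0$. Then $y^+=\rho v$ with $\rho>0$, $v=(\sin\theta,\cos\theta\,e')$ and $\|e'\|=1$. The vectors $s_2$ and $x_2$, and hence $y_2$, are multiples of $e'$. From $\langle s,v\rangle=0$ and $v^TQ^{-1}v=-1/\tau_*$ we get $\rho=-\nu_\tau\langle y,v\rangle$.

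If $y$ lies on the axis, (ii) is impossible, and $y^+=\mu_\tau y$. So the ratio $\mu_\tau$ is attained.

Now suppose that $\nu_\tau\cos2\theta>\mu_\tau$ and $y=\|y\|(\sin\theta,\cos\theta\,e)$ with $\|e\|=1$. Then $\mu'>\mu_\tau$, so (i) would put $y^+$ outside $\mathcal L_\theta^*$. In (ii), $\rho>0$ forces $e'=-e$. Hence

$$
y^+=\nu_\tau\cos2\theta\,\|y\|\,(\sin\theta,-\cos\theta\,e).
$$

The multipliers alternate between two opposite boundary rays with ratio $\nu_\tau\cos2\theta$. This proves attainment. If $\theta<\pi/4$ and $\tau_*<\tau\le2\cos^2\theta\,\tau_*$, the ratio is at least $1$, so ALM is not locally convergent.

**(b)** Let $e:=y_*/\|y_*\|$ if $y_*\ne0$. Otherwise let $e$ be a unit vector in the equality block. Take $x_*=0$ and

$$
g(x)=s_*+x,\qquad f(x)=\langle y_*,x\rangle+\tfrac12\|x\|^2-\langle e,x\rangle^2 .
$$

We have $\mathcal C\subset e^\perp$. Also $\Sigma(w,w)\ge0$ on $\mathcal C$, since $w^{(j)}\perp\mathcal H_js_*^{(j)}$ implies $\tan\theta_j\,|w_1^{(j)}|\le\|w_2^{(j)}\|$. Hence (SOSC) holds. The form in (8) is at least $(t-1)\langle e,d\rangle^2$, with equality at $(e,0)$, so $\tau_*=1$.

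Let $\tau=2$ and $y=y_*+\beta e$ with $|\beta|$ small. Write $x=\xi e+x'$ with $x'\perp e$, and let $\omega:=\langle e,s\rangle\ge0$ for $s\in\mathcal K$. The expression minimized in (1) is at least

$$
\tfrac12\xi^2-\beta\xi+\tfrac12\|x'\|^2+\omega\big(\|y_*\|+\beta-2\xi+\omega\big),
$$

with equality for $x'=0$ and $s=s_*$. The last term is nonnegative for small $\beta$ and $\xi$, because $\omega=0$ when $y_*=0$. So the unique minimizer in a small ball is $x=\beta e$, and $y^+=y_*-\beta e$. This orbit has period two, so $\mathfrak c\ge2$.

**(c)** We may assume $J=2m$, since an extra cone can be given its own variables and a separate strictly convex objective.

*Reduction to an orthant.* Let $G^j(x)=x^{(j)}$, $\hat x:=(x_1^{(1)},\dots,x_1^{(2m)})$ and

$$
f(x)=\tfrac12\hat x^TP\hat x+\tfrac12\sum_j\|x_2^{(j)}\|^2,
$$

with $P$ to be chosen. We have $\operatorname{dist}(p,\mathcal L_\theta)\ge[-p_1]_+$, with equality if $p_2=0$. So for multipliers on the axes, ALM coincides with ALM for minimizing $\frac12\hat x^TP\hat x$ over $\mathbb R^{2m}_+$.

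Take $\tau=1$ and $P=M(I-M)^{-1}$ for a symmetric matrix $M\prec I$. Then

$$
\min_{\hat x}\{\hat x^TP\hat x+\|\hat x-p\|^2\}=p^TMp,\tag{20}
$$

attained only at $\hat x=(I-M)p$. With global minimization, the iteration is therefore

$$
y^+=Mp,\qquad p\in\operatorname{argmin}\{p^TMp:\ p\ge y\}.\tag{21}
$$

Fix $\nu>m/(m-2)$. We shall find $M$ such that (21) has a nonzero periodic orbit and

$$
p^TMp+\nu\operatorname{dist}(p,\mathbb R^{2m}_+)^2>0\quad\text{for all }p\neq0.\tag{22}
$$

This suffices. By (20) and (22), $\hat x^TP\hat x\ge-\|\hat x-p\|^2-\nu\operatorname{dist}(p,\mathbb R^{2m}_+)^2$ for all $p$. Optimizing over $p$ gives $\tau_*\le\nu/(1+\nu)$. Since $P\succeq M$, (22) also gives (SOSC). By homogeneity, the orbit can be scaled into any neighbourhood of zero. Hence $\mathfrak c\ge1+1/\nu$, which tends to $2-2/m$ as $\nu\downarrow m/(m-2)$.

*Construction.* Index $\mathbb R^m$ by $0,\dots,m-1$, and let $\mathbf 1$ be the all-ones vector. For $\kappa>1$ and $\gamma>0$ close to $(1,0)$, let $a_0=a_m=0$ and solve the linear system

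$$
a_i+\gamma a_{i+1}=1+\kappa a_{i-1},\qquad1\le i\le m-1.\tag{23}
$$

It is triangular and nonsingular at $\gamma=0$. Put

$$
a:=(a_0,\dots,a_{m-1}),\quad S:=\mathbf 1^Ta,\quad b:=1+\kappa a_{m-1}+\gamma(S-a_1),\quad\chi:=\sqrt{\kappa\gamma}/b .
$$

For $p=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^m$, define $M$ by $p^TMp=\kappa^{-1}F(\xi,\chi\zeta)$, where

$$
F(\xi,\omega):=\|\xi\|^2-2(\mathbf 1^T\omega)(\mathbf 1^T\xi)+2b\langle\omega,\xi\rangle+S(\mathbf 1^T\omega)^2 .
$$

As $(\kappa,\gamma)\to(1,0)$,

$$
a\to\bar a:=(0,1,\dots,m-1),\qquad b\to m,\qquad S\to\bar S:=m(m-1)/2,\qquad\chi\to0 .
$$

Let $\bar F$ be the limit of $F$. For fixed $\kappa>1$ and small $\gamma$, we have $M\prec I$. It remains to verify (22) and the orbit for all $(\kappa,\gamma)$ near $(1,0)$.

*Proof of (22).* Let $\omega\ge0$ and $\rho:=\mathbf 1^T\omega$, and let $\xi_{i_0}$ be a smallest entry of $\xi$. Then

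$$
\begin{aligned}
\bar F(\xi,\omega)+\nu\operatorname{dist}(\xi,\mathbb R^m_+)^2&\ge\sum_{i\ne i_0}(\xi_i^2-2\rho\xi_i)+\big(\xi_{i_0}^2+\nu[-\xi_{i_0}]_+^2+2(m-1)\rho\xi_{i_0}\big)+\bar S\rho^2\\
&\ge(m-1)\Big(\frac{m-2}2-\frac{m-1}{1+\nu}\Big)\rho^2 .
\end{aligned}
$$

The coefficient of $\rho^2$ is positive, and for $\rho=0$ the left side is at least $\|\xi\|^2$. So the left side is positive on $(\mathbb R^m\times\mathbb R^m_+)\setminus\{0\}$.

In the variables $(\xi,\omega)=(\xi,\chi\zeta)$, $\kappa$ times the expression in (22) is

$$
F(\xi,\omega)+\kappa\nu\operatorname{dist}(\xi,\mathbb R^m_+)^2+\kappa\nu\chi^{-2}\operatorname{dist}(\omega,\mathbb R^m_+)^2 .
$$

Suppose that it were nonpositive at unit vectors along a sequence $(\kappa,\gamma)\to(1,0)$. A limit point would have $\omega\ge0$, contradicting the positivity just shown. This proves (22).

*The orbit.* Let $e_0$ be the first coordinate vector, and put

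$$
\omega^\flat_i:=\gamma a_{i+1}/b,\qquad\omega^\sharp:=\omega^\flat+(1-\mathbf 1^T\omega^\flat)e_0,\qquad y:=(a,\omega^\flat/\chi),\qquad p:=(a,\omega^\sharp/\chi).
$$

Then $p\ge y\ge0$ and

$$
Mp=\kappa^{-1}\big(a-\mathbf 1+b\omega^\sharp,\ \chi ba\big).
$$

By (23) and the definitions of $b$ and $\chi$, the $i$th entries of these two blocks are $a_{i-1}$ and $\omega^\flat_{i-1}/\chi$, with indices modulo $m$. Thus $Mp$ is the simultaneous cyclic shift of the two blocks of $y$. The matrix $M$ commutes with this shift. So the orbit is periodic, provided that $(a,\omega^\sharp)$ minimizes $F$ over $\{\xi\ge a,\ \omega\ge\omega^\flat\}$.

First consider the limit problem of minimizing $\bar F$ over $\{\xi\ge\bar a,\ \omega\ge0\}$. Let $\xi^\uparrow\ge\bar a$ be the increasing rearrangement of $\xi$. Minimizing over $\omega$ gives

$$
\|\xi\|^2-\frac{(\mathbf 1^T\xi-m\xi_0^\uparrow)^2}{\bar S}\ \ge\ (\xi_0^\uparrow)^2+\varphi(\xi_1^\uparrow,\dots,\xi_{m-1}^\uparrow),\qquad\varphi(z):=\|z\|^2-\frac{(\mathbf 1^Tz)^2}{\bar S}.
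$$

The function $\varphi$ is strictly convex on $\mathbb R^{m-1}$ because $\bar S>m-1$. Its gradient at $(1,\dots,m-1)$ is nonnegative. Hence the minimum is attained exactly when $\xi^\uparrow=\bar a$. This forces $\xi=\bar a$, and then $\omega=e_0$.

Since $\bar F$ is positive on $\mathbb R^{2m}_+\setminus\{0\}$, the minimizers for $F$ exist, stay bounded, and converge to $(\bar a,e_0)$. At that point,

$$
\partial\bar F/\partial\xi_0=2(m-1)>0,\qquad\partial\bar F/\partial\omega_i=2mi>0\quad(i\ge1).
$$

So, for $(\kappa,\gamma)$ near $(1,0)$, every minimizer has $\xi_0=0$ and $\omega_i=\omega_i^\flat$ for $i\ge1$. In the remaining variables $F$ is strictly convex, because $S>m-1$. The point $(a,\omega^\sharp)$ satisfies the optimality conditions, since $Mp\ge0$ and $\langle Mp,p-y\rangle=0$. It is therefore the unique minimizer. ■

## 5. Boundedness of the multipliers

The case (V) is degenerate. However, a quadratic program viewed at a large scale looks like a problem at the vertex, and Lemma 2.1 applies again. It gives a class of nonconvex problems for which the multipliers stay bounded without the usual safeguarding [16].

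Let $l=0$ and $J=1$. Let $f$ be quadratic with Hessian $Q$, and let $g$ be affine with Jacobian $A$. Assume:

**(B1)** $g(x_0)\in\operatorname{int}\mathcal L_\theta$ for some $x_0$.

**(B2)** $d^TQd>0$ for all $d\ne0$ with $Ad\in\mathcal L_\theta$.

Let $\tau_\infty$ be the right side of (13). By (B2) it is finite, and (14) holds for $t>\tau_\infty$. For fixed $y$,

$$
2\mathfrak L_\tau(x,y)=x^TQx+\tau\operatorname{dist}(Ax,\mathcal L_\theta)^2+O(1+\|x\|).
$$

So the subproblems over $\mathbb R^n$ are coercive for $\tau>\tau_\infty$ and unbounded below for $0<\tau<\tau_\infty$.

**Theorem 5.1 (Global bound):** *Assume (B1) and (B2), and let $\tau>c(\theta)\tau_\infty$. There is a constant $B$ such that every step satisfies*

$$
\|y^+\|\le\max\{\|y\|,B\}.
$$

*Consequently, for any $y^0\in\mathcal L_\theta^*$ and any choice of stationary points of the subproblems, $(x^k,y^k)$ is bounded.*

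*The factor is optimal. For each $\theta<\pi/4$ there is a problem in one variable for which, whenever $\tau_\infty<\tau\le c(\theta)\tau_\infty$, ALM with global minimization and $y^0=0$ has $\|y^k\|\to\infty$.*

**Proof:** Choose $t\in(\tau_\infty,\tau/c(\theta))$, and put $r:=t/\tau$ and $d:=x-x_0$. Since $D_\theta$ is $1$-Lipschitz, (14) gives a constant $B_0$ such that

$$
\nabla f(x)^Td+tD_\theta(g(x))^2\ge\tfrac\eta2\|d\|^2-B_0\quad\text{for all }x .
$$

By (B1), there is $\beta>0$ with $\langle y^+,g(x_0)\rangle\ge\beta\|y^+\|$ for all $y^+\in\mathcal L_\theta^*$. For a step, (7) gives

$$
\nabla f(x)^Td=\langle y^+,g(x)-g(x_0)\rangle\le\langle y^+,u\rangle-\beta\|y^+\| .
$$

Therefore

$$
\langle y^+,y^+-y\rangle+\frac{\tau\eta}2\|d\|^2\le r\,D_\theta(\tau s+y-y^+)^2+\tau\big(B_0-\beta\|y^+\|\big).\tag{24}
$$

If $\|y^+\|\ge B:=B_0/\beta$, Lemma 2.1 gives $\|y^+\|\le\|y\|$. Thus $y^k$ is bounded. Since $D_\theta(\tau s+y-y^+)\le\|y-y^+\|$, (24) then bounds $x^k$.

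For optimality, take $f(x)=-x^2/2$ and $g(x)=(1,x)$, so that the constraint is $|x|\le\tan\theta$. Then (B1) and (B2) hold, $\tau_\infty=1/\cos^2\theta$ and $c(\theta)\tau_\infty=2$. Let $\tau_\infty<\tau\le2$. Put $v^\pm:=(\sin\theta,\pm\cos\theta)$, and let $y=\rho v^+$ with $\rho\ge0$.

Every step has $y_2^+=-x$. The case $s=0$ is impossible: it would give $y_1^+<\rho\sin\theta$ and $|y_2^+|=\rho\cos\theta/(\tau-1)\ge\rho\cos\theta$, so that $y^+\notin\mathcal L_\theta^*$. Hence $y^+=\rho^+v^\pm$ with $\rho^+\ge0$. If $\rho^+>0$, then $\langle s,v^\pm\rangle=0$ reads

$$
\rho^+(\tau\cos^2\theta-1)=\tau\sin\theta-\rho\langle v^+,v^\pm\rangle .
$$

The value of the subproblem at such a point is

$$
-\tfrac12(\cos^2\theta-1/\tau)(\rho^+)^2-\rho^2/(2\tau),
$$

so global minimization selects the largest $\rho^+$. The candidate $v^-$ has

$$
\rho^+=\frac{\rho\cos2\theta+\tau\sin\theta}{\tau\cos^2\theta-1}\ \ge\ \rho+\frac{\tau\sin\theta}{\cos2\theta}.
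$$

It is a step, because $s\perp v^-$ and $s_1=1+(\rho^+-\rho)\sin\theta/\tau>0$. Its $\rho^+$ is at least that of the candidate $v^+$. By symmetry, $\|y^k\|$ increases by at least $\tau\sin\theta/\cos2\theta$ in every iteration. ■

## 6. Concluding remarks

Circular cones of a given dimension are linearly isomorphic, but ALM distinguishes between them, and the change occurs at the self-dual angle. At the vertex of a single cone with zero multiplier, under (SOSC), the obstruction to convergence beyond exactness is an oscillation between opposite boundary rays of the dual cone. Its worst-case ratio is $\tau_*\cos2\theta/(\tau-\tau_*)$, and it disappears for $\theta\ge\pi/4$. The same oscillation determines when boundedness of the multipliers can be guaranteed in Theorem 5.1. Theorem 4.4(c) shows that self-duality alone does not explain the factor $1$, since products of second-order cones admit longer cycles.

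We have not determined the exact factor for a fixed number $J\ge2$ of cones with zero multipliers. Inexact subproblem solutions and varying penalty parameters are also not treated here.
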